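# Short Proofs for Monotonic and Dual Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange, Zeugmann and Kapur determined how monotonicity and dual monotonicity constraints affect the learnability of indexed families. We give a short, self-contained proof of their hierarchies, from text and from informant. The hardest step is that class preserving dual weak-monotonic learning is weaker than learning in the limit. Its original proof nests two reductions of the halting problem. We replace them by a single run of the learner, which is defeated by just two languages. The same run separates dual monotonic from weak-monotonic learning. The remaining separations need no recursion theory.

## 1. Introduction

In Gold's [3] model of learning in the limit, a machine reads data about an unknown language and must converge to a correct hypothesis. Angluin [1] developed this model for indexed families of recursive languages. Jantke [5] and Wiehagen [11] introduced three ways of requiring that hypotheses improve by generalization. Lange, Zeugmann and Kapur [8] compared them with the dual requirements, which describe specialization. Surveys are given in [9, 12], and related results for recursively enumerable languages in [2, 4, 10].

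The main result of [8] is the resulting system of hierarchies. It is spread there over several theorems, which we collect as the Main Theorem in Section 2. Its most difficult part is Theorem 9 of [8], first obtained by Lange and Zeugmann [6]: dual weak-monotonicity restricts learning from text if all hypotheses must belong to the target family. Theorem 27 of [8] complements this by showing that the restriction disappears when other hypotheses are allowed.

The proof of Theorem 9 uses a three-parameter family built from two halting problems. A first, non-effective reduction shows that the learner overgeneralizes somewhere. The learner is then made consistent, a dovetailed search locates the overgeneralization, and a second reduction gives the contradiction. We know of no simpler proof in the literature.

Our proof needs none of these steps. We present an infinite language $A$ until the learner guesses it, and admit the finite set $B$ seen so far to the family. We then repeat old data until the learner abandons $A$. At that moment we put into $B$ a string outside $A$. The learner's move is now no longer a specialization.

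The first half of this run follows Angluin's [1] diagonalization against conservative learners. Destroying an inclusion by a late string is an idea of [6, 8]. The simplification comes from letting the run itself, instead of an independent halting problem, release that string.

For completeness we prove all other parts of the hierarchies as well. These arguments streamline those of [7, 8], and we credit their ideas where they occur. No result of the cited papers is assumed. Sections 3 and 4 treat text and informant, and Section 5 treats class comprising learning.

## 2. Preliminaries

Languages are subsets of $\Sigma^*$, where $\Sigma=\{a,b\}$. A computable bijection transfers all results to any other alphabet. We write $\subset$ for proper inclusion, $\triangle$ for symmetric difference, $\varepsilon$ for the empty string, and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function.

An ***indexed family*** is a sequence $\mathcal L=(L_k)_{k\in\mathbb N}$ of non-empty languages with uniformly decidable membership. A ***hypothesis space*** for $\mathcal L$ is a sequence $(H_j)_{j\in\mathbb N}$ of languages with uniformly decidable membership in which every $L_k$ occurs. It is ***class preserving*** if every $H_j$ belongs to $\mathcal L$.

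A ***text*** for $L$ is an infinite sequence $t$ of strings with range $L$. Its initial segment of length $x+1$ is $t_x$, and $t_x^+$ is the set of strings in $t_x$. An ***informant*** for $L$ lists all strings, each labeled by whether it lies in $L$. A language is ***consistent*** with some data if it contains their positive examples and none of their negative ones.

An ***inductive inference machine*** (IIM) reads data one item at a time and may output a hypothesis $j$ after each item. We often identify $j$ with $H_j$.

**Definition 1. (Gold [3])** *An IIM **learns** $\mathcal L$ from text [informant] if, on every text [informant] for every $L\in\mathcal L$, it processes each item in finite time and its hypotheses converge to some $j$ with $H_j=L$. A finite non-empty sequence converges to its last term.*

**Definition 2. ([5, 8, 11])** *A learner obeys a constraint below if the stated condition holds whenever, on a presentation of some $L\in\mathcal L$, it outputs $H$ and later $H'$.*

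| Constraint | Condition | Dual condition |
|---|---|---|
| strong-monotonic ($SMON$) | $H\subseteq H'$ | $H'\subseteq H$ |
| monotonic ($MON$) | $H\cap L\subseteq H'\cap L$ | $H'\setminus L\subseteq H\setminus L$ |
| weak-monotonic ($WMON$) | $H\subseteq H'$ if $H$ is still consistent | $H'\subseteq H$ if $H$ is still consistent |

*Here "still consistent" refers to all data read when $H'$ is output. The superscript $d$ denotes the dual constraint, and the superscript $\&$ demands both.*

One may also read this definition as applying only to adjacent hypotheses. Our proofs are valid under either reading.

The type $LIM$ imposes no constraint, and $FIN$ allows only one hypothesis. The type $CONSV$ requires a ***conservative*** learner, which never abandons a consistent hypothesis. For each type $T$, the collection of indexed families learnable in this way with some class preserving space is $T\text{-}TXT$ for text and $T\text{-}INF$ for informant. The prefix $C$ (class comprising) admits any hypothesis space. The prefix $E$ (exact) prescribes $\mathcal L$ itself.

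**Main Theorem. (Lange, Zeugmann and Kapur [8])**

(1) *From text,*
$$FIN=SMON^d=SMON^{\&}\subset SMON\subset MON^{\&}\subset MON\subset WMON\subset WMON^d\subset LIM.$$
*Moreover, $WMON=WMON^{\&}=CONSV$ and $MON^{\&}\subset MON^d\subset WMON^d$. The type $MON^d$ is incomparable with both $MON$ and $WMON$.*

(2) *From informant,*
$$FIN=SMON^{\&}\subset\{SMON,\,SMON^d\}\subset MON^{\&}\subset\{MON,\,MON^d\}\subset LIM,$$
*where two types in braces are incomparable. Moreover, $WMON=WMON^d=WMON^{\&}=CONSV=LIM$.*

(3) *$T\text{-}TXT\subset T\text{-}INF$ for each of these types $T$, and $SMON\text{-}INF\subset WMON\text{-}TXT$. Every inclusion between a text type and an informant type follows by transitivity from those listed.*

(4) *$CWMON^d\text{-}TXT=ELIM\text{-}TXT=LIM\text{-}TXT=CLIM\text{-}TXT$.*

Some inclusions are immediate for both kinds of data:
$$T^{\&}\subseteq T\cap T^d,\qquad FIN=SMON^{\&},\qquad SMON\cup SMON^d\subseteq MON^{\&},\qquad CONSV\subseteq WMON^{\&}.\tag{$*$}$$
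For the middle two, note that a strong-monotonic learner outputs only subsets of the target, and a dual strong-monotonic learner only supersets. Every type is contained in $LIM$.

## 3. Inference from text

A learner ***overgeneralizes*** if it outputs a proper superset of the target. The following lemma is the argument of [8, Theorem 2].

**Lemma 1.** *A weak-monotonic text learner never overgeneralizes. A text learner that never overgeneralizes can be made conservative without changing the hypothesis space.*

*Proof.* After a hypothesis $H\supseteq L$, a weak-monotonic learner outputs only supersets of $H$. It converges to $L$, so $H=L$.

Now let $M$ never overgeneralize. Keep the current hypothesis while it is consistent. Otherwise, or if there is none yet, adopt the latest hypothesis of $M$, if any. An adopted superset of $L$ equals $L$ and is kept forever. If none were ever adopted, adoptions would occur infinitely often. They would then include the final hypothesis of $M$, which is $L$, a contradiction. □

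**Theorem 1.**

(1) $MON\text{-}TXT\subseteq WMON\text{-}TXT\subseteq CONSV\text{-}TXT$

(2) $MON^d\text{-}TXT\subseteq WMON^d\text{-}TXT$

(3) $SMON^d\text{-}TXT\subseteq FIN\text{-}TXT$

*Proof.* Let a class preserving learner output $H$, and later output $H'$ while all data still lie in $H$. These data begin a text for $H\in\mathcal L$, so the learner's constraint applies with target $H$. Monotonicity then says $H\subseteq H'$, and dual monotonicity says $H'\subseteq H$. With Lemma 1 this gives (1) and (2).

For (3), let $H$ be the first hypothesis on a text for $L$. Then $L\subseteq H$. Once the learner has output $L$, continue the data to a text for $H$. The learner converges to $H$ through subsets of $L$. Hence its first hypothesis was already correct. □

We come to the central separation.

**Theorem 2.** $ELIM\text{-}TXT\setminus WMON^d\text{-}TXT\neq\emptyset$

*Proof.* Let $(M_e,g_e)_{e\in\mathbb N}$ effectively list all pairs consisting of an IIM and a program. We use $g_e(j,w)$ as a possibly divergent test of whether hypothesis $j$ contains the string $w$. For a given $e$, put
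$$u_i=a^eb^{i+1},\qquad v_s=b^{s+1}a^{e+1},\qquad A_e=\{u_i\mid i\in\mathbb N\}.$$
These strings are distinct, and each of them determines $e$.

***Algorithm $\mathcal P_e$:***

(A) Feed $u_0,u_1,\dots$ to $M_e$ until, for some $n$, it answers $u_0,\dots,u_n$ with a hypothesis containing $u_0,\dots,u_{n+1}$.

(B) Continue this run with $u_0,u_0,\dots$ until $M_e$ outputs a hypothesis omitting $u_{n+1}$. Then halt.

Either phase may run forever. If (A) terminates, define
$$B_e=\{u_0,\dots,u_n\}\cup\{v_s\mid \mathcal P_e\text{ halts after exactly }s\text{ steps}\}.$$
Let $L_{\langle e,r\rangle}=B_e$ if (A) terminates after exactly $r$ steps, and $L_{\langle e,r\rangle}=A_e$ otherwise. In particular, $L_{\langle e,0\rangle}=A_e$.

Running $\mathcal P_e$ for $r$ steps decides which case applies, and yields $n$ in the first case. Running it for $s$ steps decides whether $v_s\in B_e$. Thus $\mathcal L=(L_{\langle e,r\rangle})_{e,r\in\mathbb N}$ is an indexed family.

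*Claim A.* $\mathcal L\in ELIM\text{-}TXT$

**IIM $\hat M$:** "Given $t_x$, read $e$ off the first string. If (A) terminates after some number $r\le x$ of steps, and $u_{n+1}\notin t_x^+$, output $\langle e,r\rangle$. Otherwise output $\langle e,0\rangle$."

On a text for $B_e$, the first case holds for all $x\geq r$. On a text for $A_e$, either (A) never terminates or $u_{n+1}$ eventually appears, so the second case holds from some point on. This proves Claim A.

*Claim B.* $\mathcal L\notin WMON^d\text{-}TXT$

Assume that $M_e$ learns $\mathcal L$ dual weak-monotonically with a class preserving space whose membership test is $g_e$.

Phase (A) terminates, since $M_e$ learns $A_e$ from $u_0,u_1,\dots$. The hypothesis found is $A_e$, because no other member of $\mathcal L$ contains $u_{n+1}$.

Phase (B) terminates too. Otherwise $B_e=\{u_0,\dots,u_n\}$, so $M_e$ is reading a text for $B_e$. Yet its current hypothesis contains $u_{n+1}$ forever after (A), so it fails to learn $B_e$.

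Hence $B_e$ contains some $v_s$, and *the only member of $\mathcal L$ contained in $A_e$ is $A_e$ itself*. The finitely many data fed by $\mathcal P_e$ begin a text for $A_e$. On that text, dual weak-monotonicity allows the hypothesis $A_e$ to be followed only by a subset of $A_e$, that is, by $A_e$ again. But (B) ended with a hypothesis omitting $u_{n+1}$, a contradiction. □

The next separation uses the same construction.

**Theorem 3.** $EMON^d\text{-}TXT\setminus CWMON\text{-}TXT\neq\emptyset$

*Proof.* Delete the strings $v_s$, so that $B_e=\{u_0,\dots,u_n\}\subset A_e$. The machine $\hat M$ still learns the family. On a text for $A_e$ it outputs only subsets of the target. On a text for $B_e$ it changes its mind at most once, to the target. Thus it is dual monotonic.

If $M_e$ learns the family with any hypothesis space decided by $g_e$, then (A) terminates. At that moment $M_e$ overgeneralizes on an initial segment of a text for $B_e$. By Lemma 1 it is not weak-monotonic. □

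## 4. Inference from informant

We again begin with the inclusions. Part (1) is Gold's [3] identification by enumeration. The finite sets used in part (3) are tell-tales in the sense of Angluin [1].

**Theorem 4.**

(1) *Every indexed family belongs to $CONSV\text{-}INF$.*

(2) *$T\text{-}TXT\subseteq T\text{-}INF$ for every type $T$.*

(3) $SMON\text{-}INF\subseteq CONSV\text{-}TXT$

*Proof.* For (1), output the least $k$ such that $L_k$ is consistent with the data.

This also settles (2) for $CONSV$ and the weak-monotonic types. The other constraints do not mention the data. For them, wait for the first positive example, substitute it for every later negative example, and run the text learner on the resulting text.

For (3), let $M$ learn $\mathcal L$ strong-monotonically from informant. Enumerate all pairs $(\sigma,j)$ such that $\sigma$ begins an informant for some $L_k$, $M$ outputs $j$ on $\sigma$, and $H_j$ is consistent with $\sigma$. Let $\sigma^+$ be the set of positive examples in $\sigma$. For every such pair and every $L\in\mathcal L$,
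$$\sigma^+\subseteq L\subseteq H_j\quad\text{implies}\quad H_j=L.\tag{$**$}$$
Indeed, $\sigma$ then begins an informant for $L$, on which $M$ outputs only subsets of $L$. Since $M$ learns $L$, some pair satisfies the premise of $(**)$.

Given $t_x$, run the enumeration for $x$ steps. Output $j$ from the first pair with $\sigma^+\subseteq t_x^+\subseteq H_j$, if there is one. For each fixed pair, this test eventually agrees with the premise of $(**)$. So the learner settles on the first pair satisfying that premise, and is correct. By $(**)$ it never overgeneralizes, and Lemma 1 applies. □

The next example merges the forcing arguments of [8, Theorems 1, 7 and 16] into one.

**Example 1.** Put $p_{k,m}=a^kb^{m+1}$, $q_k=a^{k+1}$ and $r_{k,m}=b^{m+1}a^{k+1}$. Let $P$ be the set of all $p_{k,m}$. For $X=\{\varepsilon\}$ or $X=P$, define
$$Y_k=X\,\triangle\,\bigl(\{q_k\}\cup\{p_{k,m}\mid m\in\mathbb N\}\bigr),\qquad Z_{k,m}=Y_k\,\triangle\,\{p_{k,m},r_{k,m}\}.$$
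The family $\mathcal F_2(X)$ consists of $X$ and all $Y_k$. The family $\mathcal F_3(X)$ also contains all $Z_{k,m}$. ◇

**Theorem 5.**

(1) $\mathcal F_2(\{\varepsilon\})\in SMON\text{-}TXT\setminus SMON^d\text{-}INF$

(2) $\mathcal F_2(P)\in MON^{\&}\text{-}TXT\setminus SMON\text{-}INF$

(3) $\mathcal F_3(\{\varepsilon\})\in MON\text{-}TXT\setminus MON^d\text{-}INF$

(4) $\mathcal F_3(P)\in(MON^d\text{-}TXT\cap WMON\text{-}TXT)\setminus MON\text{-}INF$

*Proof.* From text, guess $Z_{k,m}$ if $r_{k,m}$ has appeared, otherwise $Y_k$ if $q_k$ has appeared, and otherwise $X$. This learner is correct and conservative.

A change to the correct hypothesis is always both monotonic and dual monotonic. The only other possible change is from $X$ to $Y_k$ with target $Z_{k,m}$. For $X=\{\varepsilon\}$ we have $X\subseteq Y_k$. For $X=P$ the change adds only $q_k$, which lies in the target, so it is dual monotonic. This gives the four positive assertions.

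Now take any informant learner for one of the families. Present $X$ until it guesses $X$. The sets $X\triangle Y_k$ are pairwise disjoint, so the data read are consistent with some $Y_k$. Continue with an informant for $Y_k$ until the learner guesses $Y_k$. It has added $q_k$, and for $X=P$ it has dropped $p_{k,0}$. This proves (1) and (2).

For (3) and (4), choose $m$ in the same way and complete the data to an informant for $Z_{k,m}$. The earlier guess $X$ classifies $p_{k,m}$ correctly, and the later guess $Y_k$ does not. This violates dual monotonicity if $X=\{\varepsilon\}$, and monotonicity if $X=P$. □

Two separations in the opposite direction remain. The family used for the first is Example 5 of [8].

**Theorem 6.**

(1) $SMON^d\text{-}INF\not\subseteq LIM\text{-}TXT$

(2) $FIN\text{-}INF\not\subseteq MON\text{-}TXT\cup MON^d\text{-}TXT$

*Proof.* For (1), take $\{a\}^*$ and all languages $\{a\}^*\setminus\{a^k\}$. From informant, guess $\{a\}^*$ until some $a^k$ is labeled negative, and then remove that string.

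Against a text learner, repeat the following forever. Present the shortest power of $a$ not yet shown. Then pick an unseen $a^k$ and present $\{a\}^*\setminus\{a^k\}$ until this is the learner's current guess. The result is a text for $\{a\}^*$ on which the learner is wrong infinitely often.

For (2), take $K_p=\{a^n\mid p\nmid n\}$ for all primes $p$. From informant, the only power of $a$ of prime length that is labeled negative identifies the target.

Against a text learner, present $K_2$ until it is guessed. Choose an odd prime $p$ above all lengths seen, and present $K_p$ until it is guessed. Choose a prime $q>p$ above all lengths seen, and complete the data to a text for $K_q$. In passing from $K_2$ to $K_p$ the learner dropped $a^p\in K_q$ and added $a^{2q}\notin K_q$. So it violates both constraints. □

*Proof of the Main Theorem, parts (1)–(3).* All inclusions and equalities follow from $(*)$ and Theorems 1 and 4. By Theorem 4(2), each separation in Theorem 5 also holds between the corresponding text types, and between the corresponding informant types.

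*Part (1).* Theorems 3 and 5(3) give $MON^d\not\subseteq WMON$ and $MON\not\subseteq MON^d$. This yields both incomparabilities. It also makes proper the inclusions of $MON^{\&}$ in $MON$ and $MON^d$, and those of $WMON$ and $MON^d$ in $WMON^d$. The other four inclusions are proper by Theorem 5(1), (2), (4) and Theorem 2.

*Part (2).* Theorem 5(1) gives $SMON\not\subseteq SMON^d$. Theorems 6(1) and 4(3) give $SMON^d\not\subseteq SMON$. The types $MON$ and $MON^d$ are incomparable by Theorem 5(3) and (4). These two incomparabilities make all displayed inclusions proper.

*Part (3).* Every informant type contains $FIN\text{-}TXT$. For $T=SMON$, $MON^{\&}$, $MON$, $MON^d$, Theorem 5 shows that $T\text{-}INF$ is the least informant type containing $T\text{-}TXT$. It also shows that only $LIM\text{-}INF$ contains $WMON\text{-}TXT$, or any larger text type.

Conversely, every informant type other than $FIN\text{-}INF$ and $SMON\text{-}INF$ contains $SMON^d\text{-}INF$. By Theorem 6(1) it lies in no text type. Every text type not containing $WMON\text{-}TXT$ lies in $MON\text{-}TXT$ or $MON^d\text{-}TXT$. By Theorem 6(2) it contains no informant type. Hence there are no further inclusions, and those listed are proper. □

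## 5. Class comprising learning

It remains to prove part (4). The space of finite intersections used below is that of [8], and Jain and Sharma [4] proved the corresponding result for recursively enumerable languages. We claim no new idea here. Intersecting *all* unrefuted hypotheses merely removes the case analysis of [8].

**Theorem 7.** $CLIM\text{-}TXT\subseteq ELIM\text{-}TXT\cap CWMON^d\text{-}TXT$

*Proof.* Let $M$ learn $\mathcal L$ with the space $(H_j)$, and let $t$ be a text for $L\in\mathcal L$.

For exact learning, output on $t_x$ the least $k\le x$, if any, such that $L_k$ agrees with the latest hypothesis of $M$ on all strings of length at most $x$. This converges to the least index of $L$ in $\mathcal L$.

For dual weak-monotonic learning, use the languages $H_D=\bigcap_{j\in D}H_j$, indexed by canonical codes of finite sets $D$, with $H_\emptyset=\Sigma^*$. On $t_x$ output
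$$D_x=\{j\mid M\text{ has output }j\text{ while reading }t_x,\text{ and }t_x^+\subseteq H_j\}.$$
If $x<y$ and $t_y^+\subseteq H_{D_x}$, then $D_x\subseteq D_y$. Hence $H_{D_y}\subseteq H_{D_x}$, as required.

Since $M$ outputs only finitely many distinct indices on $t$, the sets $D_x$ converge to the set $D$ of those indices $j$ with $L\subseteq H_j$. The final hypothesis of $M$ belongs to $D$, so $H_D=L$. □

The other inclusions in part (4) hold by definition. This completes the proof of the Main Theorem.

## 6. Conclusions

The class preserving hierarchies of [8] need only one diagonal construction, the algorithm $\mathcal P_e$. We have not treated the supplementary results of [8] on consistency and pattern languages, or its further comparisons of hypothesis spaces.

The witness in Theorem 2 is optimal in two respects. First, every string lies in at most two of its languages, whereas an indexed family whose distinct members are disjoint is learnable from the first example. Second, $\hat M$ changes its mind at most twice. A class preserving learner with at most one mind change is dual monotonic, and hence dual weak-monotonic by Theorem 1.
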